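# Short proofs of stability and optimal consumption for two populations sharing a resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paarporn and Nelson studied a feedback-evolving game in which a "responsible" population shares a resource with an "irresponsible" one. They classified the stable outcomes and found the consumption rate that best serves the irresponsible population. We give short proofs of both results under their assumptions on the payoffs. The optimal rate follows from one algebraic identity, with no differentiation of the utility, no concavity argument, and no choice between the roots of a quadratic. The stability classification follows from one Lyapunov function, with no linearization or center manifolds. This function also shows that every interior trajectory converges. At the critical consumption rate, one clause of the original classification is false as worded, and we prove a corrected version.

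## I. Introduction

The users of a common resource change its abundance, and its abundance changes what they gain by conserving it. *Feedback-evolving games*, introduced by Weitz et al. [1], model this loop by coupling a replicator equation to an environmental state. A basic use of the model is to decide which incentives prevent the resource from collapsing.

Paarporn and Nelson [2] extended the model to two populations. The first has incentives that would sustain the resource if it were alone. In the second, high consumption always pays. They proved two main results. Their stability theorem [2, Thm. 3.1] rests on a table of fixed points, the Jacobian eigenvalues at each, and a center manifold argument. Their optimal consumption theorem [2, Thm. 4.1] is proved by finding the support of the utility, establishing concavity from the second derivative, and selecting a root of the first-order condition.

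The closest later work we know is by Vahmian and Paarporn [3], who allow several irresponsible populations. They refer to [2] for the dynamics. For the optimization they shorten the concavity computation and add a degenerate case, but follow the same route [3, Lemmas 4.2 and 4.3].

This paper is guided by the question

> *Can each theorem be read off from a single formula?*

Under the assumptions of [2], recalled in Section II, our contributions are:

- A proof of the optimal consumption theorem from an identity, (16) below, that compares the utilities of any two rates.
- A proof of the stability theorem from an inequality, (13) below, that holds in every parameter regime.
- Convergence of all interior trajectories, including at the threshold parameters where linearization is inconclusive.

The form of our Lyapunov function is classical. Sums of one-variable integrals go back to Volterra and were used for predator–prey systems by Hsu [4] and Harrison [5]. A conserved quantity of this kind appears in [1] for the neutrally stable single-population game, and Gong et al. [6] use a Dulac function to exclude closed orbits in the planar model. Our step is to center the function at a point satisfying two complementarity conditions. This lets sustained, collapsed, and non-isolated outcomes share one computation.

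Section II recalls the model. Section III states the stability theorem, and Section IV states the optimal consumption theorem. Both are proved in the Appendix. The only result from dynamical systems that we cite is LaSalle's invariance principle.

## II. Model

### A. Background on feedback-evolving games

Agents choose between low and high consumption of a resource whose level is $n\in[0,1]$. Their payoff matrix, with low consumption listed first, is

$$
n\begin{bmatrix}R_1&S_1\\T_1&P_1\end{bmatrix}+(1-n)\begin{bmatrix}R_0&S_0\\T_0&P_0\end{bmatrix}.
$$

Write $\delta_{SP0}=S_0-P_0$, $\delta_{RT0}=R_0-T_0$, $\delta_{PS1}=P_1-S_1$, and $\delta_{TR1}=T_1-R_1$. When a fraction $x$ of agents are low consumers, their payoff advantage is

$$
g(x,n)=(1-n)\big[\delta_{SP0}(1-x)+\delta_{RT0}x\big]-n\big[\delta_{PS1}(1-x)+\delta_{TR1}x\big]. \tag{1}
$$

The pair $(\delta_{SP0},\delta_{RT0})$ is called the population's *policy*.

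### B. Two populations with one resource

Population $i\in\{1,2\}$ has its own payoff parameters, marked with a superscript $i$, and a corresponding advantage $g_i$. It also has a restoration rate $\theta_i>0$ and a consumption rate $\alpha_i$, where $\alpha_1>0$ and $\alpha_2\ge0$. Let $x$ and $y$ be the fractions of low consumers in populations 1 and 2. For a constant $\epsilon>0$, the state $z=(x,y,n)\in[0,1]^3$ obeys

$$
\begin{aligned}
\dot x&=x(1-x)\,g_1(x,n),\\
\dot y&=y(1-y)\,g_2(y,n),\\
\dot n&=\epsilon\, n(1-n)\,h(x,y),
\end{aligned}\tag{2}
$$

where $h(x,y)=\theta_1x-\alpha_1(1-x)+\theta_2y-\alpha_2(1-y)$. The cube, its interior, and each of its faces are invariant.

We abbreviate the parameters of population 1 as

$$
s=\delta^1_{SP0},\qquad r=\delta^1_{RT0},\qquad p=\delta^1_{PS1},\qquad q=\delta^1_{TR1}.
$$

The following assumptions are those of [2].

**Assumption 1.** For $i=1,2$, we have $\delta^i_{PS1}>0$ and $\delta^i_{TR1}>0$.

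**Assumption 2.** For $i=1,2$, we have $\delta^i_{SP0}>-\delta^i_{PS1}$ and $\delta^i_{RT0}>-\delta^i_{TR1}$.

**Assumption 3.** Population 1 is *responsible*: $s>0$ and $-\frac{\theta_1}{\alpha_1}s<r<\frac qp s$. Population 2 is *irresponsible*: $\delta^2_{SP0}<0$ and $\delta^2_{RT0}<0$.

Set $\beta=s-r$, $a=s+p-r-q$, and $Y=qs-rp$. Define

$$
\begin{aligned}
F(x)&=s(1-x)+rx=s-\beta x,\\
D(x)&=(s+p)(1-x)+(r+q)x=s+p-ax.
\end{aligned}
$$

The assumptions give $Y>0$, and $D>0$ and $D>F$ on $[0,1]$. With $N=F/D$, equation (1) becomes

$$
g_1(x,n)=D(x)\big(N(x)-n\big). \tag{3}
$$

Thus $N(x)<1$ is the resource level at which population 1 is indifferent between its two actions. Finally, put

$$
\sigma=\alpha_1+\theta_1,\qquad x^*=\frac{\alpha_1+\alpha_2}{\sigma},\qquad \lambda=\frac{\alpha_2+\theta_2}{\sigma},
$$

so that

$$
h(x,y)=\sigma\,(x-x^*+\lambda y). \tag{4}
$$

## III. Stability of the two-population system

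Throughout, *stable* means Lyapunov stable relative to $[0,1]^3$. Let $x^\circ=s/(s-r)$ if $r<0$, and $x^\circ=1$ otherwise. Define a set $E$ of outcomes by the following cases, numbered as in [2].

| Case | Parameters | $E$ |
|---|---|---|
| 1 | $\alpha_2>\theta_1$ | $\{(x^\circ,0,0)\}$ |
| 2a | $\alpha_2<\theta_1$ and $r>\frac{\alpha_2-\theta_1}{\alpha_1+\alpha_2}s$ | $\{(x^*,0,N(x^*))\}$ |
| 2b | $\alpha_2<\theta_1$ and $r\le\frac{\alpha_2-\theta_1}{\alpha_1+\alpha_2}s$ | $\{(x^\circ,0,0)\}$ |
| 3a | $\alpha_2=\theta_1$ and $r\ge0$ | $\{(1,0,n):0\le n\le\frac r{r+q}\}$ |
| 3b | $\alpha_2=\theta_1$ and $r<0$ | $\{(x^\circ,0,0)\}$ |

Since $\sigma F(x^*)=(\theta_1-\alpha_2)s+(\alpha_1+\alpha_2)r$, the condition on $r$ in case 2a says exactly that $F(x^*)>0$.

**Theorem 3.1.** *Under Assumptions 1–3, system (2) has the following properties.*

1. *Every point of $E$ is a stable fixed point, and every trajectory starting in $(0,1)^3$ converges to a point of $E$.*
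2. *Outside case 3a, the single point of $E$ is asymptotically stable. In case 3a, every trajectory starting sufficiently near a given point of the segment $\{(1,0,n):0\le n<\frac r{r+q}\}$ converges to a point of that segment.*
3. *Every fixed point outside $E$ is unstable.*
4. *All fixed points are isolated, except those on the edge $\{(1,0,n)\}$ when $\alpha_2=\theta_1$ and those on the edge $\{(0,1,n)\}$ when $\theta_2=\alpha_1$.*

In particular, $n(t)\to0$ from every interior initial condition in cases 1, 2b, and 3b, and in case 3a with $r=0$. In case 2a, $n(t)$ tends to $N(x^*)=-g_1(x^*,0)/\frac{\partial g_1}{\partial n}(x^*)\in(0,1)$.

Theorem 3.1 contains [2, Thm. 3.1], subject to two points about the critical rate $\alpha_2=\theta_1$.

First, for $r>0$, it is asserted in [2] that all fixed points off the half-open segment in item 2 are isolated and unstable. This cannot hold literally. The whole edge $\{(1,0,n)\}$ consists of fixed points, as does $\{(0,1,n)\}$ if $\theta_2=\alpha_1$. Moreover, the endpoint $(1,0,\frac r{r+q})$ is stable. Items 3 and 4 give the correct statement.

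Second, for $r=0$, the point $(1,0,0)$ is stable and attracts the whole interior, but it is not isolated in the closed cube. Collapse is therefore "asymptotically stable" in the sense used in item 1 of [2, Thm. 3.1], namely that $n(t)\to0$.

Appendix A contains the proof.

## IV. Results: optimal exploitation of the resource

Now fix the policy of population 1 and let population 2 choose $\alpha_2$. Following [2], the resource level assigned to this choice is

$$
R(\alpha_2)=\begin{cases}N(x^*),&\text{if }\alpha_2\le\theta_1\text{ and }F(x^*)\ge0,\\0,&\text{otherwise.}\end{cases}\tag{5}
$$

This is the largest value of $n$ on $E$. Population 2 solves

$$
\max_{\alpha_2\ge0}\ U(\alpha_2),\qquad U(\alpha_2):=\alpha_2R(\alpha_2). \tag{OC}
$$

Write $\bar\alpha_1=\alpha_1/\sigma$, $\kappa=1-\bar\alpha_1=\theta_1/\sigma$, $F_0=F(\bar\alpha_1)$, and $D_0=D(\bar\alpha_1)$. Assumption 3 gives $F_0>0$. Define the threshold

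$$
C=\tfrac12\Big[-(q+\kappa p)+\sqrt{(q+\kappa p)^2+4\kappa qs}\,\Big].
$$

**Theorem 4.1 (Optimal consumption rate).** *Under Assumptions 1–3, problem (OC) has a unique solution $\alpha_2^*$.*

*(a) If $r\ge C$, then $\alpha_2^*=\theta_1$ and $R(\alpha_2^*)=\dfrac r{r+q}$.*

*(b) If $r\le C$, then $\beta>0$. With $\phi=\sqrt{Y/(\beta D_0)}$,*

$$
\alpha_2^*=\frac{\sigma F_0}{\beta(1+\phi)},\qquad R(\alpha_2^*)=\frac{F_0}{D_0(1+\phi)}. \tag{6}
$$

*When $a\ne0$, these can also be written as*

$$
\alpha_2^*=\frac{\sigma D_0(1-\phi)}a,\qquad R(\alpha_2^*)=\frac{\beta(1-\phi)}a. \tag{7}
$$

*If the lower bounds on $r$ in Assumptions 2 and 3 are relaxed to allow $r=\max\{-\theta_1s/\alpha_1,-q\}$, the formulas in (b) still give a solution of (OC).*

The formulas (7) are those of [2, Thm. 4.1], whose notation is $a_1=a$, $b_1=-\beta$, and $\frac{\partial g_1}{\partial n}(\bar\alpha_1)=-D_0$. The form (6) remains valid at $a=0$, a case treated separately in [3]. The last sentence of the theorem is included because item (b) in [2] lists that boundary value of $r$.

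In case (b), the proof also gives the exact cost of a suboptimal rate. Whenever $R(\alpha_2)>0$,

$$
U(\alpha_2^*)-U(\alpha_2)=\frac{\beta\,(\alpha_2-\alpha_2^*)^2}{\sigma D(x^*)},
$$

where $x^*$ is evaluated at $\alpha_2$. The proof is in Appendix B and does not depend on Theorem 3.1.

## V. Conclusion

We reproved both main theorems of [2] from the factorization $g_1=D(N-n)$. Because $N$ is decreasing, one Lyapunov function governs every regime and gives convergence from the whole interior. Because $N$ is a ratio of affine functions, the difference between any two utilities factors, and its sign identifies the optimum. The first argument needs little more than monotonicity of $N$, so it may also be useful for payoffs that are nonlinear in $x$.

## References

[1] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, "An oscillating tragedy of the commons in replicator dynamics with game-environment feedback," *Proc. Natl. Acad. Sci.*, vol. 113, no. 47, pp. E7518–E7525, 2016.

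[2] K. Paarporn and J. Nelson, "Two competing populations with a common environmental resource," arXiv:2405.01437, 2024.

[3] Y. Vahmian and K. Paarporn, "The tragedy of the commons in multi-population resource games," arXiv:2602.20603, 2026.

[4] S. B. Hsu, "On global stability of a predator-prey system," *Math. Biosci.*, vol. 39, pp. 1–10, 1978.

[5] G. W. Harrison, "Global stability of predator-prey interactions," *J. Math. Biol.*, vol. 8, pp. 159–171, 1979.

[6] L. Gong, W. Yao, J. Gao, and M. Cao, "Limit cycles analysis and control of evolutionary game dynamics with environmental feedback," *Automatica*, vol. 145, 110536, 2022.

[7] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

## Appendix

Both proofs use the identity

$$
\beta D(x)-aF(x)=Y\qquad\text{for all }x. \tag{8}
$$

Indeed, the terms in $x$ cancel, and $\beta(s+p)-as=qs-rp$. It follows that, for $x,\hat x\in[0,1]$,

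$$
N(x)-N(\hat x)=-\frac{Y\,(x-\hat x)}{D(x)D(\hat x)}. \tag{9}
$$

### A. Analysis of the dynamics

We use LaSalle's principle in the following form [7, Lemma 4.1 and Thm. 4.4]. Let $K$ be a compact, forward-invariant set for a smooth vector field. Let $V$ be $C^1$ near $K$, with $\dot V\le0$ on $K$. Then every trajectory in $K$ approaches its limit set, which is nonempty, invariant, and contained in $\{\dot V=0\}$.

**Proof of Theorem 3.1.** Fix $\hat z=(\hat x,0,\hat n)\in E$. In every row of the table,

$$
\hat n\le N(\hat x),\quad\text{with equality if }\hat x<1, \tag{10}
$$

$$
\hat x\le x^*,\quad\text{with equality if }\hat n>0. \tag{11}
$$

This is immediate in cases 2a and 3a. In the other cases $\hat z=(x^\circ,0,0)$, where $x^\circ$ is the largest $x\in[0,1]$ with $F(x)\ge0$. This gives (10). Condition (11) holds because either $x^*\ge1$ or $F(x^*)\le0$. By (3), (4), (10), and (11), $\hat z$ is a fixed point.

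*The Lyapunov function.* By (1) and Assumptions 1 and 3, $g_2<0$ on $[0,1]^2$. Choose $M>0$ such that $Mg_2\le-(1+\lambda)$ there, and set

$$
V=\int_{\hat x}^{x}\frac{(\xi-\hat x)\,d\xi}{\xi(1-\xi)D(\xi)}+\frac1{\epsilon\sigma}\int_{\hat n}^{n}\frac{(\xi-\hat n)\,d\xi}{\xi(1-\xi)}-M\log(1-y). \tag{12}
$$

If $\hat x$ or $\hat n$ is an endpoint of $[0,1]$, the numerator cancels the singularity at that endpoint. Hence $V:[0,1]^3\to[0,\infty]$ is continuous, vanishes only at $\hat z$, and is infinite exactly on the faces that do not contain $\hat z$. It is smooth on the invariant set $\Omega=\{V<\infty\}$, which contains $(0,1)^3$ and a relative neighborhood of $\hat z$.

On $\Omega$, equations (3) and (4) give

$$
\begin{aligned}
\dot V&=(x-\hat x)(N(x)-n)+(n-\hat n)(x-x^*+\lambda y)+Myg_2\\
&=(x-\hat x)(N(x)-\hat n)-(x^*-\hat x)(n-\hat n)+y\big[\lambda(n-\hat n)+Mg_2\big].
\end{aligned}
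$$

By (10), the first term is at most $(x-\hat x)(N(x)-N(\hat x))$. By (11), $(x^*-\hat x)\hat n=0$. The bracket is at most $-1$. Using (9), we obtain

$$
\boxed{\ \dot V\le-\frac{Y(x-\hat x)^2}{D(x)D(\hat x)}-(x^*-\hat x)\,n-y\le0.\ } \tag{13}
$$

The sets $\{V\le c\}$, for $c>0$, are therefore compact, forward-invariant neighborhoods of $\hat z$. They shrink to $\hat z$ as $c\downarrow0$, so $\hat z$ is stable. By LaSalle's principle, the limit set of any trajectory in $\Omega$ satisfies

$$
x=\hat x,\qquad y=0,\qquad (x^*-\hat x)\,n=0. \tag{14}
$$

*Items 1 and 2.* It remains to determine the limit of $n$.

- If $\hat x<x^*$, then (14) and (11) give $n=0=\hat n$ on the limit set.
- If $\hat x=x^*<1$, then $\dot x=0$ on the limit set, by invariance. Since $x^*>0$, (3) and (10) give $n=N(\hat x)=\hat n$.

In both situations all of $\Omega$ is attracted to $\hat z$. This settles every case except 3a, where $\hat x=x^*=1$.

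In case 3a, take $\hat z=(1,0,0)$, so that $\Omega=(0,1]\times[0,1)^2$. Along a trajectory in $\Omega$, $V$ decreases to a finite limit. Its first and third terms tend to zero by (14). Its second term, $-\log(1-n)/(\epsilon\sigma)$, therefore converges, and so $z(t)\to(1,0,n_\infty)$ for some $n_\infty$.

For an interior trajectory, $n_\infty\le N(1)=r/(r+q)$. Otherwise (3) would make $x(t)<1$ eventually decreasing, contradicting $x(t)\to1$. Thus the limit lies in $E$. Finally, let $\hat n<N(1)$. A trajectory starting sufficiently near $(1,0,\hat n)$ lies in $\Omega$, so it converges. Since $(1,0,\hat n)$ is stable, its limit has $n_\infty<N(1)$.

*Item 3.* A fixed point outside the closed set $E$ has interior points arbitrarily close to it. Their trajectories converge to $E$, so the fixed point is unstable.

*Item 4.* At a fixed point, $y\in\{0,1\}$ because $g_2<0$. If $n\in\{0,1\}$, then $x\in\{0,1\}$ or $N(x)=n$, which leaves finitely many points by (9). If $0<n<1$, then $h(x,y)=0$ determines $x$ from $y$. In that case $n=N(x)$ unless $x\in\{0,1\}$. So infinitely many fixed points can arise only from a zero of $h$ at a corner of $[0,1]^2$. The claim follows from $h(0,0)<0<h(1,1)$, $h(1,0)=\theta_1-\alpha_2$, and $h(0,1)=\theta_2-\alpha_1$. ∎

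### B. Analysis of the optimal rate

**Proof of Theorem 4.1.** Put $u=\alpha_2/\sigma$. For $u\in[0,\kappa]$, let

$$
\nu(u)=N(\bar\alpha_1+u)=\frac{F_0-\beta u}{D_0-au}, \tag{15}
$$

whose denominator is positive. By (5), $U=\sigma\max\{u\nu(u),0\}$ for $u\le\kappa$, and $U=0$ for $u>\kappa$. It suffices to find a strict maximizer $v$ of $u\nu(u)$ on $[0,\kappa]$ with $v\nu(v)>0$.

For all $u,v\in[0,\kappa]$,

$$
\boxed{\ (D_0-au)\big[v\nu(v)-u\nu(u)\big]=(v-u)\big[D_0\nu(v)-\beta u\big].\ } \tag{16}
$$

To check this, write the left side as $v\nu(v)(D_0-au)-u(F_0-\beta u)$ and substitute $F_0=\beta v+\nu(v)(D_0-av)$.

Now consider

$$
\psi(v)=D_0(F_0-\beta v)-\beta v(D_0-av),
$$

which has the sign of $D_0\nu(v)-\beta v$. We have $\psi(0)=D_0F_0>0$. Using $F(1)=r$, $D_0=r+q+a\kappa$, and (8) at $x=1$,

$$
\psi(\kappa)=r(r+q)-\kappa Y=Q(r),\qquad Q(t):=t^2+(q+\kappa p)t-\kappa qs.
$$

The number $C$ is the positive root of $Q$. Also $Q(-q)=-\kappa q(p+s)<0$ and $Q(s)=s(s+\kappa p+\bar\alpha_1q)>0$. Hence $\psi(\kappa)$ has the sign of $r-C$, and $C<s$.

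**(a)** If $r\ge C$, take $v=\kappa$, so that $\nu(v)=r/(r+q)>0$. The bracket on the right of (16) is affine in $u$, positive at $u=0$, and nonnegative at $u=\kappa$. So (16) is positive for all $u\in[0,\kappa)$, and $\alpha_2^*=\sigma\kappa=\theta_1$.

**(b)** If $r\le C$, then $\beta=s-r>0$, and $\psi$ has a zero $v\in(0,\kappa]$. There $D_0\nu(v)=\beta v>0$, and the right side of (16) equals $\beta(v-u)^2$. So $v$ is the strict maximizer.

To compute $v$, evaluate (8) at $x=\bar\alpha_1+v$:

$$
Y=(D_0-av)\big(\beta-a\nu(v)\big)=\frac{\beta}{D_0}(D_0-av)^2.
$$

Thus $D_0-av=D_0\phi$, which gives (7) when $a\neq0$. Substituting it into $\psi(v)=0$ gives $F_0-\beta v=\beta v\phi$, which gives (6).

Finally, let $r=\max\{-\theta_1s/\alpha_1,-q\}$. Then $\beta$, $D_0$, and $Y$ are still positive. If $F_0=0$, then $U\equiv0$ and $\phi=1$ by (8), so the formulas return the solution $\alpha_2^*=0$ with $R=0$. Otherwise $r=-q$ and $F_0>0$. Then $U(\theta_1)=0$ and $\psi(\kappa)<0$, and the proof of (b) applies unchanged on $[0,\kappa)$, where $D_0-au>0$. ∎
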